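\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newcommand{\tr}{^\mathrm{T}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\CO}{\mathcal{O}_{p,n}}
\newcommand{\CC}{\mathcal{C}_{p,n}}
\newcommand{\RSS}{\mathrm{RSS}}

\begin{document}

\title{Sharp Finite Sample Bounds for Sign-Perturbed Sums Confidence Ellipsoids in Linear Regression with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Sign-Perturbed Sums (SPS) method surrounds the least squares estimate with a confidence ellipsoid that is valid for every sample size if the noises are independent and symmetric. The known non-asymptotic bounds on the size of this ellipsoid require regressors that do not depend on the noise. This paper allows the regressors to be generated by linear feedback from past outputs, which covers autoregressive and closed-loop systems. We prove a high probability bound with an optimal leading constant, in which the feedback affects only a correction factor and the required sample size. Without feedback, it sharpens the existing bound. Systems with unit roots are covered at the price of a logarithmic factor. The candidate models may range over all non-explosive systems, and we show that this restriction cannot be dropped: otherwise a $95\%$ ellipsoid can be unbounded with probability at least $0.9$, however large the sample is.
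\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} estimated model is of limited use unless one can tell how far it may be from the system that produced the data. In linear regression, the customary answer is an ellipsoid around the \emph{least squares} (LS) estimate with a radius taken from the central limit theorem \cite{Ljung}. Its coverage is only approximate. Non-asymptotic error bounds are available even for dynamical systems \cite{Abbasi,Simchowitz,Jedra}, but turning them into confidence regions requires constants that are seldom known, such as the variance proxy of the noise.

The \emph{Sign-Perturbed Sums} (SPS) method \cite{CCW12,CCW15} needs no such constants. Its regions have exact coverage under independent, symmetric noises, and they can be enclosed in an \emph{ellipsoidal outer approximation} (EOA) centered at the LS estimate. Szentp\'eteri and Cs\'aji bounded the diameter of the SPS region in \cite{SCind} and the size of the outer ellipsoid in \cite[Theorem 3]{SC}. The latter theorem is our starting point. In \cite{SCridge} they extended it to ridge regression and to the Mahalanobis metric, and removed a factor of the dimension from the required sample size.

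All three works assume \emph{exogenous} regressors, which rules out lagged outputs and closed-loop experiments. The size of SPS ellipsoids for autoregressive exogenous (ARX) and closed-loop systems is left as an open question in \cite{SC}.

There are two versions of SPS for such systems. One relies on instrumental variables and is centered at the corresponding estimate \cite{Volpe,SCiv}. The other, studied here, keeps the LS estimate and regenerates the trajectory under each candidate model \cite{CCW12,CW15,Care}. Car\`e, Weyer, Cs\'aji and Campi \cite{Care} proved its strong consistency and described its asymptotic shape for open-loop ARX systems, with candidates restricted to a compact, uniformly stable set. We know of no finite sample bound on its size. The semidefinite programming argument of \cite{SC} does not apply, because the perturbed statistics are no longer quadratic in the parameter. They are rational functions whose degree grows with the sample size.

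This paper contributes the following results.
\begin{enumerate}
\item We extend the bound of \cite{SC} to regressors generated by any known finite order, time-invariant linear feedback (Theorem~\ref{thm:main}). The leading constant is optimal, and the nonatomicity and complete excitation assumptions of \cite{SC} are not needed. For stable systems with constant noise variance, the outer approximation is asymptotically exact (Corollary~\ref{cor:limit}).
\item We give a bound, weaker by a logarithmic factor in the sample size, that needs no stability margin and applies to unit roots of any multiplicity (Theorem~\ref{thm:unit} and Corollary~\ref{cor:unit}).
\item Both bounds hold with all non-explosive models as candidates. We prove that no such bound holds if explosive candidates are admitted (Theorem~\ref{thm:explosive}).
\end{enumerate}
The main new ingredient is Lemma~\ref{lem:key}, which controls the perturbed statistic for all non-explosive models at once and for arbitrary data.

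\emph{Notations:} We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm, $\|\cdot\|_\infty$ the maximum norm, $\|\cdot\|_F$ the Frobenius norm and $\circ$ the entrywise product. The $n\times n$ delay matrix $J$ is given by $(Ju)_1=0$ and $(Ju)_t=u_{t-1}$. The letter $C$ stands for positive absolute constants that may change between occurrences, while numbered constants are fixed. We use that a subset of a ball of radius $a$ in $\BR^k$ contains a $b$-net of at most $(1+2a/b)^k$ points.

\section{Problem Setting}
We first describe how the data arise and then list the assumptions.

\subsection{Data Generation}
For $t\in[n]$, the scalar outputs and the regressors satisfy
\begin{equation}\label{eq:system}
Y_t=\varphi_t\tr\theta^*+W_t,\qquad
\varphi_t=x_t+\sum_{k=1}^{\ell}\psi_kZ_{t-k},\qquad
Z_t=Y_t+\sum_{k=1}^{\ell}c_kZ_{t-k},
\end{equation}
with $Z_t=0$ for $t\le0$. The parameter $\theta^*\in\BR^d$ is unknown and $W_t$ is the noise. The quantities $x_t,\psi_k\in\BR^d$ and $c_k\in\BR$ are known and deterministic. Random $\{x_t\}$ that are independent of the noise can be treated by conditioning. We assume $n\ge\max\{d,\ell,3\}$ throughout. The model contains the following cases.
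\begin{itemize}
\item For $\ell=0$ it is the setting of \cite{SC}.
\item If $c_k=0$, $\psi_k$ is the $k$th unit vector, and $x_t$ holds the past inputs and the initial conditions, then it is an ARX system.
\item Let an ARX plant be driven by a reference signal plus the output filtered by a known controller $N(s)/(1-\sum_kc_ks^k)$, where $s$ is the unit delay. Past outputs and past controller outputs are then linear combinations of finitely many past values of $Z$. Hence the closed loop has the form \eqref{eq:system}. The plant itself may be unstable.
\end{itemize}

Let $y,w\in\BR^n$ collect the outputs and the noises, and let $\Phi$ and $X$ have rows $\varphi_t\tr$ and $x_t\tr$. Put $R_n\doteq\Phi\tr\Phi$, $\bar R_n\doteq R_n/n$ and $\hat\theta_n\doteq R_n^\dagger\Phi\tr y$. For $v,\theta\in\BR^d$ define
\[
P_v(s)\doteq\sum_{k=1}^\ell(\psi_k\tr v)s^k,\qquad
A_\theta(s)\doteq1-\sum_{k=1}^\ell c_ks^k-P_\theta(s).
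\]
A polynomial written without its argument stands for its value at $J$. These matrices commute, and $A_\theta$ is invertible.

Let $\Phi(\theta,e)$ be the regressor matrix produced by \eqref{eq:system} when $(\theta^*,w)$ is replaced by $(\theta,e)$. With $z=(Z_t)_{t\in[n]}$ for that run,
\begin{equation}\label{eq:gen}
A_\theta z=X\theta+e,\qquad \Phi(\theta,e)v=Xv+P_vz .
\end{equation}
Row $t$ of $\Phi(\theta,e)$ depends on $e$ only through $e_1,\dots,e_{t-1}$. The set of \emph{non-explosive} models is
\[
\Theta\doteq\Big\{\theta\in\BR^d:\ A_\theta(s)=\textstyle\prod_{k=1}^\ell(1-\zeta_ks)\text{ with }\zeta_k\in\mathbb C,\ |\zeta_k|\le1\Big\}.
\]
It involves no tuning parameter, it may be unbounded, and it equals $\BR^d$ if $\ell=0$. A model is \emph{stable} if all $|\zeta_k|<1$.

\subsection{Assumptions}
\begin{assumption}\label{A1}
The $W_t$ are independent and symmetric about zero, and $\BE e^{\lambda W_t}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\BR$, where $\sigma>0$.
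\end{assumption}
\begin{assumption}\label{A2}
The matrix $\Sigma\doteq\BE R_n$ satisfies $\lambda_{\min}(\Sigma)\ge n\lambda_0>0$.
\end{assumption}
\begin{assumption}\label{A3}
For some $\kappa\ge0$ and $0<\rho\le1$, we have $\max_{t\in[n]}\|\Sigma^{-1/2}\BE\varphi_t\|^2\le\kappa d\,n^{-\rho}$.
\end{assumption}
\begin{assumption}\label{A4}
The true system is non-explosive, that is, $\theta^*\in\Theta$.
\end{assumption}

For $\ell=0$, \ref{A2} and \ref{A3} are the excitation and coherence conditions of \cite{SC}, and \ref{A4} is void. Unlike there, the noises may have atoms and the regressors need not be in general position.

Write $\|v\|_\Sigma\doteq\|\Sigma^{1/2}v\|$ and $H_v\doteq P_vA_{\theta^*}^{-1}$. By \eqref{eq:gen},
\begin{equation}\label{eq:H}
\Phi(\theta^*,e)v=(\BE\Phi)v+H_ve .
\end{equation}
We measure the strength of the feedback by
\[
\eta_n\doteq\sigma\max_{\|v\|_\Sigma=1}\|H_v\| .
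\]
If $\theta^*$ is stable, let $\beta\doteq\max_{\|v\|=1,\,|s|=1}|P_v(s)/A_{\theta^*}(s)|$ be the $\mathcal H_\infty$ norm from the noise to the regressors. Since $H_v$ is a finite section of the corresponding convolution operator, $\|H_v\|\le\beta\|v\|$. Therefore
\begin{equation}\label{eq:etastable}
\eta_n\le\sigma\beta/\sqrt{n\lambda_0}.
\end{equation}
The constants $\sigma,\lambda_0,\kappa,\rho,\eta_n$ appear only in the analysis. The construction does not use them.

\section{The Sign-Perturbed Sums Method}
The test below is that of \cite{CCW12,CW15,Care}, written for model \eqref{eq:system}. The ellipsoid is defined as in \cite{CCW15,SC}, with the candidates restricted to $\Theta$.

\subsection{The SPS-Indicator algorithm}
Fix integers $m>q>0$ and let $p=1-q/m$. Draw i.i.d.\ symmetric signs $\alpha_{i,t}$, for $i\in[m-1]$ and $t\in[n]$, independently of the data. Let $D_i\doteq\mathrm{diag}(\alpha_{i,1},\dots,\alpha_{i,n})$ and $D_0\doteq I$. A candidate $\theta$ is tested as follows.
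\begin{enumerate}
\item Form the residual vector $\varepsilon(\theta)\doteq y-\Phi\theta$.
\item Regenerate the regressors as $\Phi_i(\theta)\doteq\Phi(\theta,D_i\varepsilon(\theta))$ for $0\le i<m$. Note that $\Phi_0(\theta)=\Phi$.
\item Compute $S_i(\theta)\doteq\big(\frac1n\Phi_i(\theta)\tr\Phi_i(\theta)\big)^{-1/2}\frac1n\Phi_i(\theta)\tr D_i\varepsilon(\theta)$, using a pseudoinverse if necessary.
\item Accept $\theta$ if at least $q$ of the numbers $\|S_i(\theta)\|$, $i\ge1$, exceed $\|S_0(\theta)\|$. Ties are resolved by an independent uniform permutation of the indices.
\end{enumerate}
Let $\CC$ be the set of accepted $\theta\in\Theta$. We work with $T_i(\theta)\doteq\sqrt n\,\|S_i(\theta)\|$, which is the length of the orthogonal projection of $D_i\varepsilon(\theta)$ onto the range of $\Phi_i(\theta)$. In particular,
\[
T_0(\theta)=\|\Phi(\theta-\hat\theta_n)\|.
\]
Given $\{|W_t|\}$, the vectors $D_0w,\dots,D_{m-1}w$ are i.i.d., and each $T_i(\theta^*)$ is the same function of $D_iw$. As in \cite[Theorem 1]{Care}, it follows that $\BP(\theta^*\in\CC)=p$ under \ref{A1} and \ref{A4}.

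\subsection{The SPS ellipsoidal outer approximation}
For $i\in[m-1]$ let
\begin{equation}\label{eq:gamma}
\gamma_i\doteq\sup\big\{\|S_0(\theta)\|^2:\ \theta\in\Theta,\ \|S_0(\theta)\|\le\|S_i(\theta)\|\big\},
\end{equation}
with $\sup\emptyset=0$. Let $r$ be the $q$th largest of these numbers, and set
\[
\CO\doteq\big\{\theta\in\BR^d:(\theta-\hat\theta_n)\tr\bar R_n(\theta-\hat\theta_n)\le r\big\}.
\]
Each point of $\CC$ is feasible in at least $q$ of the problems \eqref{eq:gamma}. Hence $\CC\subseteq\CO$ and $\BP(\theta^*\in\CO)\ge p$. For $\ell=0$, $\CO$ is exactly the ellipsoid analyzed in \cite{SC}.

\section{Sample Complexity of the SPS Ellipsoid under Feedback}
For $\delta\in(0,1)$ we use the abbreviations
\[
\delta_0\doteq\frac{q\,\delta}{m-1},\qquad L\doteq\ln\frac n{\delta_0},\qquad
f(\delta)\doteq\sigma\Big(\sqrt d+\sqrt{2\ln(2/\delta)}\Big).
\]

\begin{theorem}\label{thm:main}
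There is an absolute constant $C_0$ with the following property. Assume \ref{A1}--\ref{A4}, let $\delta\in(0,1)$, and define $\nu_n\ge0$ by
\[
\nu_n^2\doteq
\begin{cases}
2\kappa d\ln(4d/\delta_0)\,n^{-\rho}&\text{if }\ell=0,\\[1mm]
C_0\,\ell^2dL\,\big(\kappa d\,n^{-\rho}+\ell L\eta_n^2\big)&\text{if }\ell\ge1.
\end{cases}
\]
If $\nu_n<1$, then with probability at least $1-\delta$ the matrix $R_n$ is nonsingular and
\begin{equation}\label{eq:main}
\sqrt r\le\frac{f(\delta_0)}{\sqrt n}\Big(\frac{1+\nu_n}{1-\nu_n}\Big)^{1/2},\qquad
\sup_{\theta\in\CO}\|\theta-\hat\theta_n\|\le\frac{f(\delta_0)}{\sqrt{n\lambda_0}}\Big(\frac{1+\nu_n}{1-\nu_n}\Big)^{1/2}.
\end{equation}
\end{theorem}

The order and the gain of the feedback enter \eqref{eq:main} only through $\nu_n$. Since $\delta_0\ge(1-p)\delta$, the bound stays bounded as $m$ grows at a fixed confidence level. Twice the second bound also bounds the diameter of $\CC$.

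\begin{corollary}\label{cor:rate}
Fix $m,q,\delta$ and a stable system for which \ref{A1}--\ref{A3} hold for all large $n$ with the same constants. Then, with probability at least $1-\delta$, the longest semi-axis of $\CO$ is at most $(1+o(1))f(\delta_0)/\sqrt{n\lambda_0}$.
\end{corollary}
\begin{proof}
By \eqref{eq:etastable}, $\nu_n^2=O(n^{-\rho}\ln n+n^{-1}\ln^2n)$.
\end{proof}

The next statement follows from the proof of Theorem~\ref{thm:main}, see Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:limit}
In the setting of Corollary~\ref{cor:rate}, let all $W_t$ have variance $\sigma_0^2>0$. Then $nr/\sigma_0^2$ converges in distribution to the $q$th largest of $m-1$ independent $\chi^2_d$ variables, and $\BP(\theta^*\in\CO)\to p$.
\end{corollary}

For Gaussian noise of variance $\sigma^2$ and $m=2$, the limit law of $\sqrt{nr}$ is thus $\sigma\chi_d$. The ratio of its $(1-\delta)$-quantile to $f(\delta)$ tends to one both as $d\to\infty$ and as $\delta\to0$. Hence $f$ cannot be multiplied by any constant below one in Theorem~\ref{thm:main}.

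\begin{remark}
Let $\ell=0$, $\delta'=\delta/(m-q)$ and $x=\ln(4/\delta')$. The bound of \cite[Theorem 3]{SC} has the form of the second bound in \eqref{eq:main}, with $2\tilde f$ in place of $f(\delta_0)$ and $2\kappa d^2\ln(4d/\delta')n^{-\rho}$ in place of $\nu_n^2$. Here $\tilde f^2/\sigma^2$ equals $d+8d\sqrt x$ for $x$ below a threshold, and $d+8x$ above it. With zero regularization, the bound of \cite{SCridge} has the form of the first one, with $\sqrt2\tilde f$ and $2\kappa d\ln(4d/\delta')n^{-\rho}$.

We have $\delta_0\ge\delta'$ and $f(\delta_0)^2/\sigma^2\le2d+4x$. So Theorem~\ref{thm:main} implies both results on the second branch, and on the first branch whenever $x\le16d^2$. The thresholds printed in \cite{SC,SCridge} grow with $n$. This needs correcting, since a radius of order $x^{1/4}$ contradicts Corollary~\ref{cor:limit} for large fixed $x$. With the threshold at $x=16d^2$, the implication holds for every $\delta$. The case $\ell=0$ only combines known ingredients, and the substance of Theorem~\ref{thm:main} is the case $\ell\ge1$.
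\end{remark}

At a unit root $\eta_n$ need not be small. The following bound uses only the observed leverage $h_n\doteq\max_t\varphi_t\tr R_n^{-1}\varphi_t$.

\begin{theorem}\label{thm:unit}
There is an absolute constant $C_1$ with the following property. Assume \ref{A1}, \ref{A4} and $\ell\ge1$, and let $\delta\in(0,1)$. With probability at least $1-\delta$ the following implication holds: if $R_n$ is nonsingular and $C_1\ell^2dL\,h_n\le1$, then
\[
\sqrt{nr}\le C_1\sigma\ell\sqrt d\,L,\qquad\text{and hence}\qquad
\sup_{\theta\in\CO}\|\theta-\hat\theta_n\|\le\frac{C_1\sigma\ell\sqrt d\,L}{\sqrt{\lambda_{\min}(R_n)}} .
\]
\end{theorem}

\begin{proof}[\textbf{Proof of Theorems \ref{thm:main} and \ref{thm:unit}}]
We first reduce to one perturbed sum and settle $\ell=0$. Next we confine the feasible set of \eqref{eq:gamma} to a neighborhood of $\theta^*$, which gives Theorem~\ref{thm:unit}. After controlling the regressors, we show that $T_1$ is nearly constant on that neighborhood, and finally we bound its value. Lemmas \ref{lem:norm}--\ref{lem:tail} are stated in Appendix~\ref{app:tech}.

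Dividing $W_t,x_t,Y_t,Z_t$ by $\sigma$, we may assume $\sigma=1$. We write $D=D_1$, $\alpha=(\alpha_{1,t})_{t\in[n]}$ and $\Delta=\theta-\theta^*$. We call $\theta$ \emph{feasible} if $\theta\in\Theta$ and $T_0(\theta)\le T_1(\theta)$.

\emph{Step i)} The longest semi-axis of $\CO$ is $(nr/\lambda_{\min}(R_n))^{1/2}$, so each theorem is a statement about $r$ and the data. Let $\mathcal B_i$ be the event that this statement fails with $\gamma_i$ in place of $r$. If it fails for $r$, then at least $q$ of the equally likely events $\mathcal B_i$ occur. By Markov's inequality, this has probability at most $(m-1)\BP(\mathcal B_1)/q$. It is therefore enough to prove $\BP(\mathcal B_1)\le\delta_0$.

Let $\ell=0$, and let the columns of $Q$ be an orthonormal basis of the range of $\Phi$. Put $K=Q\tr DQ$, $G=Q\tr D(I-QQ\tr)$ and $b=Q\tr\varepsilon(\theta)$. Then
\[
T_0(\theta)=\|b\|,\qquad T_1(\theta)=\|Kb+Gw\|,\qquad GG\tr=I-K^2 .
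\]
For symmetric $d\times d$ matrices $M_t$, \cite[Theorem 4.1]{Tropp} gives $\BP(\|\sum_t\alpha_tM_t\|\ge a)\le2d\exp(-a^2/(2\|\sum_tM_t^2\|))$. As in \cite{SCridge}, take $M_t$ to be the outer product of row $t$ of $Q$ with itself. By \ref{A3}, $\sum_tM_t^2\preceq\kappa dn^{-\rho}I$, so $\|K\|\le\nu_n$ with probability at least $1-\delta_0/2$.

In that case $\Psi=G\tr(I-K^2)^{-1/2}$ has orthonormal columns. Let $\xi=\Psi\tr w$. In an eigenbasis of $K$, with eigenvalues $k_j$, the Cauchy--Schwarz inequality gives
\[
T_1(\theta)^2=\sum_j\big(k_jb_j+(1-k_j^2)^{1/2}\xi_j\big)^2\le\sum_j\big(|k_j|b_j^2+(1+|k_j|)\xi_j^2\big).
\]
Hence $n\gamma_1\le\|\xi\|^2(1+\nu_n)/(1-\nu_n)$, an inequality obtained by duality in \cite{SC}. Lemma~\ref{lem:tail}, applied given the signs, yields $\|\xi\|\le f(\delta_0)$ outside probability $\delta_0/2$. As $R_n=\Sigma$, this settles $\ell=0$.

\emph{Step ii)} From now on $\ell\ge1$. The following lemma is proved in Appendix~\ref{app:key}.

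\begin{lemma}\label{lem:key}
Let $\ell\ge1$ and $\delta\in(0,1)$, and fix arbitrary data. With probability at least $1-\delta$ over the signs,
\[
T_1(\theta)\le C\ell\sqrt{d\ln(n/\delta)}\;\|\varepsilon(\theta)\|_\infty\qquad\text{for all }\theta\in\Theta .
\]
\end{lemma}

With $\Lambda=C\ell\sqrt{dL}$, each of the three statements
\begin{equation}\label{eq:three}
T_1(\theta)\le\Lambda\|\varepsilon(\theta)\|_\infty\ \ \forall\,\theta\in\Theta,\qquad
T_0(\theta^*)\le\Lambda\|w\|_\infty,\qquad
\|w\|_\infty\le C\sqrt L
\end{equation}
fails with probability at most $\delta_0/16$. The first is Lemma~\ref{lem:key}. The second follows from the first at $\theta^*\in\Theta$, because $(T_0(\theta^*),\|w\|_\infty)$ and $(T_1(\theta^*),\|w\|_\infty)$ have the same law. The third is a union bound.

Suppose that \eqref{eq:three} holds, $R_n$ is nonsingular and $\Lambda^2h_n\le1/4$. For every $\theta$,
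\begin{equation}\label{eq:tri}
\varepsilon(\theta)=w-\Phi\Delta,\qquad
\|\Phi\Delta\|_\infty\le\sqrt{h_n}\,\|\Phi\Delta\|,\qquad
\|\Phi\Delta\|\le T_0(\theta)+T_0(\theta^*).
\end{equation}
A feasible $\theta$ thus satisfies $T_0(\theta)\le\Lambda\|w\|_\infty+\frac12\big(T_0(\theta)+\Lambda\|w\|_\infty\big)$. Therefore
\begin{equation}\label{eq:loc}
T_0(\theta)\le3\Lambda\|w\|_\infty,\qquad \|\Phi\Delta\|\le4\Lambda\|w\|_\infty\le C\ell\sqrt d\,L .
\end{equation}
This proves Theorem~\ref{thm:unit}.

\emph{Step iii)} Put $\tau\doteq\nu_n/\sqrt{C_0}$. Since $\nu_n<1$, choosing $C_0$ large makes $\tau$ smaller than any given absolute constant. No constant $C$ below depends on $C_0$. By the definition of $\nu_n$,
\begin{equation}\label{eq:tau}
(\kappa dn^{-\rho})^{1/2}+\eta_n\sqrt{\ell L}\le\frac{2\tau}{\ell\sqrt{dL}},\qquad
\eta_n\le\frac{\tau}{\ell\sqrt d\,L}.
\end{equation}
Let $w'\doteq Dw$ and $\Phi'\doteq\Phi_1(\theta^*)=\Phi(\theta^*,w')$. The pair $(\Phi',w')$ has the law of $(\Phi,w)$. We claim that each of the statements
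\begin{equation}\label{eq:reg}
\max_{\|v\|_\Sigma=1}\big|\|\Phi v\|-1\big|\le C\tau,\qquad
\max_{\|v\|_\Sigma=1}\big|\|\Phi'v\|-1\big|\le C\tau,\qquad
\max_{t}\|\Sigma^{-1/2}\varphi_t\|\le\frac{C\tau}{\ell\sqrt{dL}}
\end{equation}
fails with probability at most $\delta_0/16$.

The first is an approximate isometry property of the kind used in \cite{Jedra}. If $\|v\|_\Sigma=1$, then $\BE\|\Phi v\|^2=1$ and $\|H_v\|\le\eta_n$. Apply Lemma~\ref{lem:norm} to \eqref{eq:H} at the at most $9^d$ points of a $1/4$-net of the $\|\cdot\|_\Sigma$-unit sphere. With the required probability, all these points satisfy
\[
\big|\|\Phi v\|-1\big|\le C\eta_n\sqrt{(d+L)\ln n}\le C\tau .
\]
The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net of the sphere. Hence $\|\Sigma^{-1/2}R_n\Sigma^{-1/2}-I\|\le C\tau$, which gives the first statement. The second has the same probability.

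For the third, $\Sigma^{-1/2}(\varphi_t-\BE\varphi_t)$ lies in the span of the $\ell$ vectors $\Sigma^{-1/2}\psi_k$. Its coordinates in an orthonormal basis of this span have the form $(H_vw)_t$ with $\|v\|_\Sigma=1$, so they are $\eta_n$-subgaussian. By a union bound, its norm is at most $C\eta_n\sqrt{\ell L}$ for all $t$. Now use \ref{A3} and \eqref{eq:tau}.

Under \eqref{eq:reg}, $R_n$ is nonsingular and $h_n\le C\tau^2/(\ell^2dL)$, so $\Lambda^2h_n\le1/4$. If \eqref{eq:three} also holds, then by \eqref{eq:loc} all feasible points belong to
\[
\mathcal N\doteq\{\theta\in\BR^d:\|\Delta\|_\Sigma\le\varrho\},\qquad \varrho\doteq C_2\ell\sqrt d\,L,
\]
for an absolute constant $C_2$. Moreover, the leverages sum to $d$, so $h_n\ge d/n$. Since \eqref{eq:reg} has positive probability, we obtain the deterministic inequality
\begin{equation}\label{eq:nlarge}
\ell^2d^2L\le C\tau^2n\le n .
\end{equation}

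\emph{Step iv)} Let $\theta\in\mathcal N$. By \eqref{eq:tau}, $\|H_\Delta\|\le\eta_n\varrho\le C_2\tau\le1/2$. Let $z'$ and $z(\theta)$ be the vectors in \eqref{eq:gen} that correspond to $\Phi'$ and $\Phi_1(\theta)$. As $A_\theta=A_{\theta^*}-P_\Delta$, we have
\[
A_\theta z'=X\theta+w'-\Phi'\Delta,\qquad A_\theta z(\theta)=X\theta+w'-D\Phi\Delta .
\]
Subtracting, and using $A_\theta=A_{\theta^*}(I-H_\Delta)$, shows that $E(\theta)\doteq\Phi_1(\theta)-\Phi'$ satisfies
\begin{equation}\label{eq:E}
E(\theta)v=H_v(I-H_\Delta)^{-1}(\Phi'\Delta-D\Phi\Delta).
\end{equation}
Furthermore,
\begin{equation}\label{eq:g}
\langle\Phi_1(\theta)v,D\varepsilon(\theta)\rangle-\langle\Phi'v,w'\rangle=\langle\alpha,g(\theta,v)\rangle,\qquad
g(\theta,v)\doteq(E(\theta)v)\circ w-(\Phi_1(\theta)v)\circ(\Phi\Delta).
\end{equation}

Fix data that satisfy the last statement of \eqref{eq:three} and the first of \eqref{eq:reg}. We apply Lemma~\ref{lem:mart} to $g$, indexed by $(\Sigma^{1/2}\Delta,\Sigma^{1/2}v)\in\BR^{2d}$ with $\theta\in\mathcal N$ and $\|v\|_\Sigma=1$. Entry $t$ of $g$ depends on the signs only through $\alpha_1,\dots,\alpha_{t-1}$. For \emph{every} sign vector and every $u\in\BR^d$, \eqref{eq:H} gives
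\[
\|\Phi'u\|\le\|\Phi u\|+2\|H_u\|\|w\|\le C\sqrt n\,\|u\|_\Sigma .
\]
Also, $(I-H_\Delta)^{-1}$ has norm at most $2$ and is $4\eta_n$-Lipschitz in the index, and $\varrho+\|w\|\le Cn$ by \eqref{eq:nlarge}. Thus all factors in \eqref{eq:E} and \eqref{eq:g} have norms and Lipschitz constants at most $n^C$. Lemma~\ref{lem:mart} applies with $M=n^C$. Outside probability $\delta_0/16$, it gives for all these $\theta$ and $v$
\begin{equation}\label{eq:mart}
|\langle\alpha,g(\theta,v)\rangle|\le C\sqrt{dL}\,\big(\|g(\theta,v)\|+1/n\big).
\end{equation}

Now suppose that \eqref{eq:three}, \eqref{eq:reg} and \eqref{eq:mart} all hold. By \eqref{eq:E}, $\|E(\theta)v\|\le8\eta_n\|\Delta\|_\Sigma\le C\tau$. Consequently,
\[
\big|\|\Phi_1(\theta)v\|-1\big|\le C\tau,\qquad
\|g(\theta,v)\|\le\|E(\theta)v\|\,\|w\|_\infty+\|\Phi_1(\theta)v\|\,\|\Phi\Delta\|_\infty\le\frac{C\tau}{\sqrt{dL}}\|\Delta\|_\Sigma .
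\]
By \eqref{eq:nlarge}, the right side of \eqref{eq:mart} is then at most $C\tau(\|\Delta\|_\Sigma+1)$. Define
\[
V_i\doteq\|\Sigma^{-1/2}\Phi_i(\theta^*)\tr D_iw\|,\qquad 0\le i<m .
\]
Over $\|v\|_\Sigma=1$, the maximum of $\langle\Phi'v,w'\rangle$ is $V_1$, and the maximum of $\langle\Phi_1(\theta)v,D\varepsilon(\theta)\rangle/\|\Phi_1(\theta)v\|$ is $T_1(\theta)$. Hence \eqref{eq:g} yields
\begin{equation}\label{eq:flat}
|T_1(\theta)-V_1|\le C\tau\,(V_1+\|\Delta\|_\Sigma+1)\qquad\text{for all }\theta\in\mathcal N .
\end{equation}

\emph{Step v)} By \eqref{eq:reg}, $|T_0(\theta^*)-V_0|\le C\tau V_0$, so \eqref{eq:tri} gives $\|\Delta\|_\Sigma\le2T_0(\theta)+4V_0$. Every feasible $\theta$ lies in $\mathcal N$, and therefore satisfies
\[
T_0(\theta)\le V_1+C\tau\big(V_0+V_1+T_0(\theta)+1\big).
\]
As $\tau$ is small, it follows that $\sqrt{n\gamma_1}\le V_1+C\tau(V_0+V_1+1)$.

Apply Lemma~\ref{lem:tail} to the pairs $(\Phi'\Sigma^{-1/2},w')$ and $(\Phi\Sigma^{-1/2},w)$. Outside events of probability $\delta_0/2$ and $\delta_0/16$, respectively, \eqref{eq:reg} implies
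\[
V_1\le(1+C\tau)f(\delta_0),\qquad V_0\le2f(\delta_0/8)\le Cf(\delta_0).
\]
Altogether we have discarded eight events of probability at most $\delta_0/16$ and one of probability at most $\delta_0/2$. Since $f(\delta_0)\ge1$, with probability at least $1-\delta_0$ we have
\[
\sqrt{n\gamma_1}\le(1+C\tau)f(\delta_0),\qquad\lambda_{\min}(R_n)\ge(1-C\tau)^2n\lambda_0 .
\]
For large $C_0$, $(1+C\tau)/(1-C\tau)\le1+\nu_n\le((1+\nu_n)/(1-\nu_n))^{1/2}$. Thus $\BP(\mathcal B_1)\le\delta_0$.
\end{proof}

\section{Analytical Examples}
The three examples below approach the stability boundary, reach it, and then let the candidates cross it.

\subsection{Roots close to the unit circle}
Let $Y_t=aY_{t-1}+W_t$ with $Y_0=0$, Gaussian noise of variance $\sigma^2$, and $n(1-|a|)\ge2$. Then $\kappa=0$, $\|H_v\|\le|v|/(1-|a|)$ and
\[
\Sigma=\sigma^2\sum_{t=0}^{n-1}\frac{1-a^{2t}}{1-a^2}\ge\frac{\sigma^2n}{4(1-|a|)},\qquad\text{so}\qquad\nu_n^2\le\frac{4C_0L^2}{n(1-|a|)} .
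\]
Theorem~\ref{thm:main} therefore gives the sharp constant as soon as $1-|a|$ is large compared with $L^2/n$.

\subsection{Unit roots}
The leverage condition of Theorem~\ref{thm:unit} holds for unit roots of any multiplicity. The proof is in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:unit}
Consider a fixed non-explosive open-loop ARX system with $\ell\ge1$ and zero initial conditions. Let the noises be i.i.d., nondegenerate and satisfy \ref{A1}. Let the inputs be absent, or i.i.d., centered, nondegenerate, subgaussian and independent of the noises. Then, for fixed $m$ and $q$,
\[
\sup_{\theta\in\CO}\|\theta-\hat\theta_n\|=O_\BP\big(\ln n/\sqrt{\lambda_{\min}(R_n)}\,\big)=O_\BP(\ln n/\sqrt n\,).
\]
\end{corollary}

For a random walk, $R_n/n^2$ converges in law to a positive variable by Donsker's theorem. The SPS interval then has length $O_\BP(\ln n/n)$. Up to the logarithm, it adapts to the faster rate of the LS estimate.

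\subsection{Explosive candidates}
One might expect the data to reject explosive models anyway, which would make the restriction to $\Theta$ unnecessary. This fails even when the output is white noise.

\begin{theorem}\label{thm:explosive}
Let $\varphi_t=(Y_{t-1},1)\tr$, $Y_0=0$, $\theta^*=0$, and let the $W_t$ be i.i.d.\ standard Gaussian. If $\Theta$ is replaced by $\BR^2$ in \eqref{eq:gamma}, then
\[
\BP(r=\infty)\ge2p-1\qquad\text{for every }n\ge3 .
\]
\end{theorem}

This system is stable and satisfies \ref{A1}--\ref{A4} with constants independent of $n$, since $\Sigma=\mathrm{diag}(n-1,n)$.

\begin{proof}
For a sequence $u$ with $u_0=0$, let $\RSS_k(u)\doteq\min_{a,b}\sum_{t=1}^k(u_t-au_{t-1}-b)^2$. This function is upper semicontinuous, being an infimum of continuous functions. If $\bar y_i(\theta)$ is the $i$th regenerated output, then $T_i(\theta)^2=\|\varepsilon(\theta)\|^2-\RSS_n(\bar y_i(\theta))$. Hence $T_0(\theta)\le T_i(\theta)$ if and only if $\RSS_n(\bar y_i(\theta))\le\RSS_n(y)$.

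Define $\tilde y_i\in\BR^n$ by $\tilde Y_{i,t}\doteq\alpha_{i,t+1}Y_t$ for $t<n$. Let $\tilde Y_{i,n}$ be the value predicted by an LS fit to these $n-1$ entries, so that $\RSS_n(\tilde y_i)=\RSS_{n-1}(\tilde y_i)$. We claim that, almost surely,
\begin{equation}\label{eq:claim}
\alpha_{i,1}=-1\ \text{ and }\ \RSS_{n-1}(\tilde y_i)\le\RSS_{n-1}(y)\quad\Longrightarrow\quad\gamma_i=\infty .
\end{equation}
If $\alpha_{i,1}=-1$ and $a\ne0$, the recursion for the output regenerated at $\theta=(a,b)\tr$ is equivalent to
\[
\bar Y_1=2b-Y_1,\qquad
\bar Y_{t-1}=\alpha_{i,t}Y_{t-1}+a^{-1}\big(\bar Y_t-\alpha_{i,t}Y_t-(1-\alpha_{i,t})b\big),\quad2\le t\le n .
\]
Prescribe $\bar Y_n=\tilde Y_{i,n}$, and regard these as $n$ linear equations in $(b,\bar Y_1,\dots,\bar Y_{n-1})$. At $a^{-1}=0$ the system is nonsingular, and its solution has $\bar Y_t=\tilde Y_{i,t}$. So for large $a$ it has a solution, and $\theta_a=(a,b(a))\tr$ satisfies $\bar y_i(\theta_a)\to\tilde y_i$ as $a\to\infty$.

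Almost surely, the LS fit to the first $n-1$ observations is unique and does not predict $Y_n$ exactly. Then $\RSS_{n-1}(y)<\RSS_n(y)$, and under the premise of \eqref{eq:claim},
\[
\limsup_{a\to\infty}\RSS_n(\bar y_i(\theta_a))\le\RSS_n(\tilde y_i)\le\RSS_{n-1}(y)<\RSS_n(y).
\]
Thus $T_0(\theta_a)<T_i(\theta_a)$ for all large $a$, while $T_0(\theta_a)\to\infty$. This proves \eqref{eq:claim}.

Restricted to $t<n$, the vectors $y,\tilde y_1,\dots,\tilde y_{m-1}$ are exchangeable and independent of $\{\alpha_{i,1}\}$. Hence the number $N$ of indices meeting the second condition in \eqref{eq:claim} stochastically dominates the uniform law on $\{0,\dots,m-1\}$. Given $N$, the number meeting both conditions is $\mathrm{Bin}(N,1/2)$. Therefore
\[
\BP(r<\infty)\le\frac1m\sum_{j=0}^\infty\BP\big(\mathrm{Bin}(j,1/2)<q\big)=\frac{2q}m=2(1-p),
\]
because the sum is the expected number of fair coin tosses needed to see $q$ heads.
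\end{proof}

For $q=1$, the same proof shows that the unrestricted SPS region itself is unbounded with probability at least $2p-1$.

\section{Discussion}
For stable systems, Theorem~\ref{thm:main} shows that, to first order, the data-driven SPS radius obeys the standard bound on the LS error for deterministic regressors with known variance proxy \cite{HKZ}. The requirement that $\eta_n$ be small compares the excitation with the gain of the system, as the sample size condition of \cite{Jedra} does. Theorem~\ref{thm:unit} parallels \cite{Simchowitz} in needing no mixing.

Several limitations remain. We have not computed $C_0$ and $C_1$. For $\ell\ge1$, the coherence term in $\nu_n^2$ is quadratic in $d$, as in \cite{SC}, whereas it is nearly linear for $\ell=0$. We do not know whether the factor $\ln n$ in Theorem~\ref{thm:unit} is necessary. Finally, for $\ell\ge1$ we give no convex reformulation of \eqref{eq:gamma}. Since $T_i(\theta)^2=\max_v\{2\langle\Phi_i(\theta)v,D_i\varepsilon(\theta)\rangle-\|\Phi_i(\theta)v\|^2\}$, it is a polynomial program of degree $O(n)$ in $O(d+\ell)$ variables. For fixed $d$ and $\ell$, quantifier elimination \cite{BPR} solves it in a number of arithmetic operations polynomial in $n$. A practical algorithm, asked for in \cite{Care}, is still missing.

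\section{Conclusion}
We have extended the finite sample analysis of SPS confidence ellipsoids from exogenous regressors to autoregressive and closed-loop systems. The resulting bound has an optimal leading constant for stable systems, and a version with an extra logarithmic factor covers unit roots. Excluding explosive candidates suffices for these results, and without that restriction they are false. Vector outputs and nonlinear controllers are natural next steps.

\appendices

\section{Proof of Lemma \ref{lem:key}}\label{app:key}
\begin{proof}
The set $\Theta$ may be unbounded, and $\Phi_1(\theta)$ may be arbitrarily ill conditioned. We therefore cover the \emph{ranges} of these matrices by one bounded family of vectors. In this proof $L=\ln(n/\delta)$ and $\Lambda_0=C_3\ell\sqrt{dL}$, where $C_3\ge2$ is a large absolute constant.

\emph{Step i)} Let $\mathcal X$ be the span of the columns of $X,JX,\dots,J^\ell X$, and let $\mathcal E$ be the span of $y$ and the columns of $\Phi$. Neither depends on the signs. Let $\mathcal T$ be the set of triples $(x,\omega,e)\in\mathcal X\times\BR^\ell\times\mathcal E$ with
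\[
\|x\|^2+\|\omega\|^2=1,\qquad\|e\|=1,\qquad\|e\|_\infty\le1/\Lambda_0 .
\]
It lies in a space of dimension at most $(\ell+1)d+\ell+d+1\le5\ell d$. For such a triple, and for a real polynomial $A(s)=\prod_{k=1}^\ell(1-\zeta_ks)$ with all $|\zeta_k|\le1$, put
\begin{equation}\label{eq:u}
\Omega\doteq\sum_{k=1}^\ell\omega_kJ^k,\qquad b\doteq x+\Omega De,\qquad u\doteq A^{-1}b .
\end{equation}

Let $\theta\in\Theta$. If $\|\varepsilon(\theta)\|\le\Lambda_0\|\varepsilon(\theta)\|_\infty$, the claim follows from $T_1(\theta)\le\|\varepsilon(\theta)\|$. Otherwise, $e=\varepsilon(\theta)/\|\varepsilon(\theta)\|$ belongs to $\mathcal E$ and satisfies $\|e\|_\infty\le1/\Lambda_0$. By \eqref{eq:gen} and commutativity,
\[
A_\theta\Phi_1(\theta)v=(A_\theta Xv+P_vX\theta)+\|\varepsilon(\theta)\|\,P_vDe,
\]
and the term in parentheses lies in $\mathcal X$. So every nonzero vector in the range of $\Phi_1(\theta)$ is a multiple of a vector $u$ of the form \eqref{eq:u}, with this $e$. It is thus enough to show that, with probability at least $1-\delta$,
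\begin{equation}\label{eq:goal}
|\langle u,De\rangle|\le C\ell\sqrt{dL}\,\|u\|\,\|e\|_\infty\qquad\text{for all $A$ and all }(x,\omega,e)\in\mathcal T .
\end{equation}

\emph{Step ii)} We show that no $u$ is very short. Write $b=x+N\alpha$ with $N=\Omega\,\mathrm{diag}(e)$. Since $\|\Omega\|\le\sqrt\ell\,\|\omega\|$, we have $\|N\|\le\sqrt\ell/\Lambda_0$. Also,
\[
\BE\|b\|^2=\|x\|^2+\|N\|_F^2\ge\|x\|^2+\|\omega\|^2\sum_{t\le n-\ell}e_t^2\ge1-\frac{\ell}{\Lambda_0^2}\ge\frac9{16}.
\]
Take a $1/(8\sqrt\ell)$-net of $\mathcal T$ with at most $\exp(C\ell d\ln n)$ points. By Lemma~\ref{lem:norm} and a union bound, with probability at least $1-\delta/2$ all its points satisfy
\[
\|b\|\ge\frac34-C\frac{\sqrt\ell}{\Lambda_0}\sqrt{\ell dL}\ge\frac12,
\]
provided $C_3$ is large. For two triples and any signs,
\[
\|b-b'\|\le\|x-x'\|+\sqrt\ell\,\|\omega-\omega'\|+\sqrt\ell\,\|e-e'\|,
\]
so $b$ is $2\sqrt\ell$-Lipschitz. Hence $\|b\|\ge1/4$ on all of $\mathcal T$. As $\|A\|\le2^\ell$, on this event every $u$ satisfies
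\begin{equation}\label{eq:short}
\|u\|\ge2^{-\ell-2}.
\end{equation}

\emph{Step iii)} We have $\langle u,De\rangle=\langle\alpha,g\rangle$ with $g=u\circ e$. Since $\Omega$ is strictly lower triangular and $A^{-1}$ is lower triangular, $g_t$ depends on the signs only through $\alpha_1,\dots,\alpha_{t-1}$. Index $g$ by the triple and by the vector $a\in\BR^\ell$ of nonconstant coefficients of $A$, for which $\|a\|\le2^\ell$. The index has dimension at most $6\ell d$.

Non-explosiveness gives $\|(I-\zeta_kJ)^{-1}\|=\|\sum_{j<n}\zeta_k^jJ^j\|\le n$. Hence, for two admissible polynomials $A$ and $\tilde A$,
\[
\|A^{-1}\|\le n^\ell,\qquad\|A^{-1}-\tilde A^{-1}\|\le n^{2\ell}\sqrt\ell\,\|a-\tilde a\| .
\]
Together with $\|b\|\le2\sqrt\ell$ and the Lipschitz bound on $b$, this shows that the norm and the Lipschitz constant of $g$ are at most $M=n^{C\ell}$ for all signs. We may assume $M\ge2^{\ell+2}n$. By Lemma~\ref{lem:mart}, with probability at least $1-\delta/2$, all indices satisfy
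\[
|\langle\alpha,g\rangle|\le C\ell\sqrt{dL}\,\big(\|u\|\,\|e\|_\infty+1/M\big).
\]
Finally, $\|e\|_\infty\ge n^{-1/2}$ and \eqref{eq:short} give $1/M\le\|u\|\,\|e\|_\infty$. This proves \eqref{eq:goal}.
\end{proof}

\section{Proofs of Corollaries \ref{cor:limit} and \ref{cor:unit}}\label{app:cor}
\begin{proof}[Proof of Corollary \ref{cor:limit}]
The case $\ell=0$ can be written as $\ell=1$ with $\psi_1=0$ and $c_1=0$, so let $\ell\ge1$ and $\sigma=1$. Stack the $m$ vectors $\Sigma^{-1/2}\Phi_i(\theta^*)\tr D_iw$. The result is a sum of martingale differences for the filtration generated by the noises and the signs. Its conditional covariance is block diagonal, with blocks $\sigma_0^2\Sigma^{-1/2}\Phi_i(\theta^*)\tr\Phi_i(\theta^*)\Sigma^{-1/2}$.

Use the proof of Theorem~\ref{thm:main} with $\delta_0=1/n$. Then $\varrho\to\infty$ and $\tau\varrho\to0$. Each $\Phi_i(\theta^*)$ has the law of $\Phi$, so by \eqref{eq:reg} the blocks tend to $\sigma_0^2I$ in probability. Also by \eqref{eq:reg}, the largest row norm of $\Phi_i(\theta^*)\Sigma^{-1/2}$ tends to zero, and so does the sum of the conditional fourth moments. By the martingale central limit theorem \cite[Corollary 3.1]{HH}, the variables $V_i^2/\sigma_0^2$ converge jointly to $m$ independent $\chi_d^2$ variables.

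By \eqref{eq:flat}, $\sup_{\theta\in\mathcal N}|T_i(\theta)-V_i|\to0$ in probability for each $i\ge1$. As $\theta^*$ is stable and $\varrho/\sqrt{n\lambda_0}\to0$, we have $\mathcal N\subseteq\Theta$ for large $n$. With probability tending to one, $\mathcal N$ contains both the feasible set of \eqref{eq:gamma} and, by \eqref{eq:tri}, the set $\{\theta:T_0(\theta)\le V_i\}$. The first inclusion gives $\sqrt{n\gamma_i}\le V_i+o_\BP(1)$, and the second gives the reverse inequality. Also $T_0(\theta^*)=V_0+o_\BP(1)$. Both claims follow, since $\theta^*\in\CO$ means $T_0(\theta^*)^2\le nr$, and the limit variables are i.i.d.\ and continuous.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:unit}]
Vanishing leverage for non-explosive autoregressions goes back to Lai and Wei \cite{LW}. We need a rate. Let $U\in\BR^n$ be the input vector. Then $Xv=B_vU$, where $B_v$ is the polynomial whose coefficients are the input coordinates of $v$. By \eqref{eq:gen},
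\[
b_v\doteq A_{\theta^*}\Phi v=P_vw+(A_{\theta^*}B_v+P_vB_{\theta^*})U .
\]
The linear map from $v$ to this pair of polynomials is injective. The Gram matrix of the finitely many shifts of $w$ and $U$ involved, divided by $n$, converges in probability to a positive definite diagonal matrix. So there is $c>0$, depending on the system, such that with probability tending to one,
\[
\|b_v\|\ge c\sqrt n\,\|v\|,\qquad\|b_v\|_\infty\le c^{-1}\sqrt{\ln n}\,\|v\|\qquad\text{for all }v .
\]
In particular, $\lambda_{\min}(R_n)\ge4^{-\ell}c^2n$.

For nonzero $u\in\mathbb C^n$ put $\mu(u)=\|u\|_\infty/\|u\|$ and $u_0=0$. If $b=(I-\zeta J)u$ with $|\zeta|\le1$, then by convexity
\[
|u_t|^3-|u_{t-1}|^3\le3|u_t|^2(|u_t|-|u_{t-1}|)\le3|u_t|^2\|b\|_\infty .
\]
Summing gives $\|u\|_\infty^3\le3\|u\|^2\|b\|_\infty$. Since $\|b\|\le2\|u\|$, we get $\mu(u)^3\le6\mu(b)$. Applying this to the $\ell$ factors of $A_{\theta^*}$ yields
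\[
h_n=\max_{v\ne0}\mu(\Phi v)^2\le6\Big(\frac{\ln n}{c^4n}\Big)^{3^{-\ell}}.
\]
Hence $h_n\ln n\to0$ in probability. Now apply Theorem~\ref{thm:unit} conditionally on the inputs.
\end{proof}

\section{Technical Lemmas}\label{app:tech}
The following lemmas are versions of standard concentration results.

\begin{lemma}\label{lem:norm}
Let $x\in\BR^n$, $N\in\BR^{n\times n}$ and $F=\|x+N\xi\|$. Put $a=\|N\|$ if $\xi$ consists of i.i.d.\ symmetric signs, and $a=\sigma\|N\|\sqrt{\ln n}$ if $\xi$ satisfies \ref{A1}. For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\big|F-(\BE F^2)^{1/2}\big|\le Ca\sqrt{\ln(3/\delta)} .
\]
\end{lemma}
\begin{proof}
Consider the probability that a convex $1$-Lipschitz function of $\xi$ deviates from its median by at least $t>0$. For signs, it is at most $C\exp(-t^2/C)$ by Talagrand's inequality \cite[Chapter 4]{Ledoux}. Under \ref{A1}, it is at most $2\exp\big(-t^2/(C\sigma^2\ln(2+\sigma^2n/t^2))\big)$ by \cite[Theorem 1.3]{HT}.

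The function $F$ is convex and $\|N\|$-Lipschitz. In both cases, therefore, $\BP(|F-\mathrm{Med}\,F|\ge t)\le C\exp(-t^2/(Ca^2))$ for $t\ge a$. Integration gives $|(\BE F^2)^{1/2}-\mathrm{Med}\,F|\le(\BE|F-\mathrm{Med}\,F|^2)^{1/2}\le Ca$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $M\ge n$, let $\Xi$ be a subset of a ball of radius $M$ in $\BR^k$, and let $\alpha\in\BR^n$ consist of i.i.d.\ symmetric signs. For $\xi\in\Xi$, let $g(\xi)\in\BR^n$ be such that $g_t(\xi)$ is a function of $\xi,\alpha_1,\dots,\alpha_{t-1}$. Suppose that for all signs $\|g(\xi)\|\le M$ and $g$ is $M$-Lipschitz on $\Xi$. Then, for $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
|\langle\alpha,g(\xi)\rangle|\le C\sqrt{k\ln M+\ln(1/\delta)}\,\big(\|g(\xi)\|+1/M\big)\qquad\text{for all }\xi\in\Xi .
\]
\end{lemma}
\begin{proof}
For fixed $\xi$ and $\lambda\in\BR$, successive conditioning gives $\BE\exp(\lambda\langle\alpha,g\rangle-\lambda^2\|g\|^2/2)\le1$. By Markov's inequality, for $a,x>0$,
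\[
\BP\big(|\langle\alpha,g\rangle|>a\sqrt{2x},\ \|g\|\le a\big)\le2e^{-x}.
\]
Take a union bound over $a=2^j/M$, $0\le j\le\lceil2\log_2M\rceil$, and over an $M^{-3}$-net of $\Xi$ with at most $(3M^4)^k$ points. For $x=C(k\ln M+\ln(1/\delta))$, with probability at least $1-\delta$ every net point satisfies $|\langle\alpha,g\rangle|\le\sqrt{2x}\max\{2\|g\|,1/M\}$. Moving from any $\xi$ to the nearest net point changes $\|g\|$ by at most $M^{-2}$, and $\langle\alpha,g\rangle$ by at most $\sqrt nM^{-2}\le1/M$.
\end{proof}

\begin{lemma}\label{lem:tail}
Assume \ref{A1}, and let row $t$ of $\Psi\in\BR^{n\times d}$ be a function of $W_1,\dots,W_{t-1}$. For $a>0$ and $\delta\in(0,1)$,
\[
\BP\big(\|\Psi\|\le a,\ \|\Psi\tr w\|>af(\delta)\big)\le\delta/2 .
\]
\end{lemma}
\begin{proof}
We use the Gaussian averaging argument of \cite{HKZ}, see also \cite{Abbasi}. Let $\xi=\Psi\tr w/(a\sigma)$, and let $\mathbb I$ be the indicator of $\{\|\Psi\|\le a\}$. Successive conditioning gives $\BE\exp(v\tr\Psi\tr w-\sigma^2\|\Psi v\|^2/2)\le1$. Hence $\BE[\mathbb I\,e^{v\tr\xi}]\le e^{\|v\|^2/2}$ for all $v\in\BR^d$. Averaging over a centered Gaussian $v$ with covariance $\lambda I$, $0<\lambda<1$, yields
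\[
\BE\big[\mathbb I\,e^{\lambda\|\xi\|^2/2}\big]\le(1-\lambda)^{-d/2}.
\]
Let $x=f(\delta)/\sigma$ and $\lambda=1-d/x^2$. By Markov's inequality and $\ln t\le t-1$, the probability in question is at most
\[
\exp\Big(-\frac{x^2-d}2+d\ln\frac x{\sqrt d}\Big)\le\exp\Big(-\frac{(x-\sqrt d)^2}2\Big)=\frac\delta2 .\qedhere
\]
\end{proof}

\end{document}
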